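\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm,titlesec,indentfirst}
\usepackage[margin=2.7cm]{geometry}
\titleformat{\section}{\centering\large\bfseries}{\S\arabic{section}}{1em}{}
\numberwithin{equation}{section}
\newtheoremstyle{slanted}{12pt}{12pt}{\slshape}{}{\bfseries}{}{.5em}{}
\newtheoremstyle{upright}{12pt}{12pt}{}{}{\bfseries}{}{.5em}{}
\theoremstyle{slanted}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{upright}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\Cp}{Cap}
\DeclareMathOperator{\sinc}{sinc}

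\begin{document}

\begin{center}
{\Large\bf Sharp regularity thresholds for stochastic differential equations with long-memory fractional G-Brownian motion}

\vskip12pt
Claude. Autonomous unpublished manuscript
\end{center}

\vskip12pt

\noindent{\bf Abstract:} We study the Young equation $dX=b(X)dt+g(X)dB^H$, where $B^H$ is a fractional G-Brownian motion of dimension $d\ge2$ and Hurst index $H\in(1/2,1)$. The underlying covariance ranges over all matrices between $\underline\sigma^2I_d$ and $\bar\sigma^2I_d$, with $0<\underline\sigma<\bar\sigma$. For $\alpha\in(0,1]$ and $\gamma\in[1,2]$, we prove that all equations with bounded coefficients $b\in C^\alpha$, $g\in C^\gamma$ are well posed if and only if $\alpha=1$ and $\gamma\ge1/H$. Hence the Lipschitz condition is not sufficient, however small the ambiguity is. For each $\gamma<1/H$ we construct $g$, arbitrarily close to the identity in $C^\gamma$, such that the driftless equation has two adapted solutions which differ under some prior, and has no solution in Peng's space $M_G^2$.

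\vskip12pt

\noindent{\bf MR(2020) Subject Classification} 60H10; 60G22; 60G65

\section{Introduction}

The noise acting on a real system may have a long memory, and its volatility may be known only within bounds. Fractional Brownian motion with Hurst index $H>1/2$ models the first feature, and Peng's G-Brownian motion \cite{P} models the second. This paper determines how regular the coefficients of a state equation must be when both are present.

First, let us recall what is known for each feature alone. It\^o equations driven by G-Brownian motion are well posed for Lipschitz coefficients (cf.\ Peng \cite{P} and Gao \cite{G}). For fractional Brownian motion with $H>1/2$, the pathwise theory of Lyons \cite{L} and of Nualart and R\u{a}\c{s}canu \cite{NR} asks for a diffusion coefficient $g\in C^\gamma$ with $\gamma>1/H$. Davie \cite{D} showed that this exponent cannot be lowered if the driving path is arbitrary. For the actual Gaussian noise much less is needed. Matsuda and Mayorcas \cite{MM} proved pathwise uniqueness for uniformly elliptic $g\in C^\gamma$ with $\gamma>1/(2H)$, which includes the Lipschitz case. For additive noise, a drift in $C^\alpha$ with $\alpha>1-1/(2H)$ suffices (cf.\ Nualart and Ouknine \cite{NO}, Catellier and Gubinelli \cite{CG}).

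Second, the two features have been combined in the fractional G-Brownian motion of Chen \cite{C} and of Guo et al.\ \cite{GFH}. Fei and Fei \cite{FF} built a control theory for G-Brownian systems on the Lipschitz condition. They closed their paper by asking how equations driven by fractional G-Brownian motion are to be characterized, with a view to controlling them. Biagini et al.\ \cite{BMO} gave the multidimensional definition used here, and an existence result for pathwise equations when $H>1/2$. Since each feature alone is compatible with elliptic Lipschitz coefficients, one might expect the same of their combination.

Third, we show that this expectation is false, and we find the exact thresholds. Let $H\in(1/2,1)$ and $d\ge2$. As in \cite{FF}, let the covariance range over all matrices between $\underline\sigma^2I_d$ and $\bar\sigma^2I_d$, where $0<\underline\sigma<\bar\sigma$. Then a class of bounded H\"older coefficients gives only well-posed equations exactly when the drift is Lipschitz and $\gamma\ge1/H$ (Corollary \ref{char}). Below either threshold, both uniqueness of adapted solutions and existence in Peng's sense can fail (Theorem \ref{ill}). The examples are autonomous and uniformly elliptic, and $\bar\sigma/\underline\sigma$ may be as close to $1$ as we like. So the whole gain of H\"older regularity in \cite{MM,NO,CG} is lost as soon as the covariance is ambiguous.

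Next, we explain the mechanism and its sources. Suppose that two solutions are at distance $z$. The noise covers this distance in a time of order $z^{1/H}$. On that time scale we switch a small correlation on or off, according to the phase of an oscillating coefficient. Each decision pushes the solutions apart in the mean, and $\log z$ grows at a rate of order $z^{\gamma-1/H}$. If $\gamma<1/H$, infinitely many scales are crossed in finite time. Davie's example \cite{D} has the same scaling, but there the driving path is drawn by hand. Here only its covariance can be changed, slightly and without anticipation, and its memory has to be controlled. Hess-Childs and Rowan \cite{HR} also prove non-uniqueness in the presence of noise, for time-dependent drifts and a fixed additive noise below the classical threshold. Our main contribution is the necessity of the two conditions. Their sufficiency is in the spirit of the endpoint results of \cite{D} and \cite[Chapter 10]{FV}, and we include a short proof.

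The paper is arranged as follows. Section 2 collects notation and estimates which are uniform over the priors. Section 3 proves well-posedness at the thresholds. Section 4 proves ill-posedness below them and draws the consequences for control. Section 5 concludes.

\section{Preliminaries}

Throughout, $H\in(1/2,1)$. Let $\Omega$ be the space of continuous paths $\omega:[0,1]\to\R^d$ with $\omega_0=0$, let $B$ be the canonical process, and let
$$\Sigma=\{\Lambda=\Lambda^\top:\ \underline\sigma^2I_d\le\Lambda\le\bar\sigma^2I_d\},\qquad 0<\underline\sigma<\bar\sigma.$$
Our statements are unchanged when the noise and the state are divided by the same constant. We therefore assume $\underline\sigma^2=1-\varepsilon$ and $\bar\sigma^2=1+\varepsilon$ with $\varepsilon\in(0,1)$.

The set $\cP$ of priors consists of all laws under which $B$ is a martingale with $d\langle B\rangle_t=a_tdt$ and $a_t\in\Sigma$. It is weakly compact, and $\hE=\sup_{P\in\cP}E_P$ is the G-expectation (cf.\ \cite{DHP,DNS}). Put $\Cp(O)=\sup_{P\in\cP}P(O)$. Sets of capacity zero are polar, and ``q.s.'' means outside a polar set. Let $\cF_t$ be generated by $(B_s)_{s\le t}$ and the polar sets.

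The space $L^2_G(\Omega_t)$ is the completion, under $(\hE|\cdot|^2)^{1/2}$, of the bounded Lipschitz cylinder functions of $(B_s)_{s\le t}$. It contains all bounded continuous functions of $(B_s)_{s\le t}$ \cite{DHP}. The space $M_G^2$ is the completion, under $(\hE\int_0^1|\cdot|^2dt)^{1/2}$, of the step processes $\sum\zeta_i1_{[t_i,t_{i+1})}$ with $\zeta_i\in L_G^2(\Omega_{t_i})$.

We write $\|y\|_{a,I}$ for the $a$-H\"older seminorm on an interval $I$, and omit $I=[0,1]$. For $\gamma\in(0,1]$, $C^\gamma$ denotes the bounded $\gamma$-H\"older functions, so $C^1$ means bounded and Lipschitz. For $\gamma\in(1,2]$ it denotes the bounded functions with derivative in $C^{\gamma-1}$.

\begin{definition}[\cite{BMO}]
The fractional G-Brownian motion is $B^H_t=\int_0^tK(t,s)dB_s$, where $K(t,s)=0$ for $s\ge t$ and, for $0<s<t$,
\begin{equation}\label{K}
K(t,s)=\int_s^tK'(u,s)du,\qquad K'(t,s)=c_H(t/s)^{H-1/2}(t-s)^{H-3/2}.
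\end{equation}
The constant $c_H>0$ is such that $\int_0^\infty(K(t,v)-K(s,v))^2dv=|t-s|^{2H}$.
\end{definition}

The kernel $K$ is homogeneous of degree $H-1/2$. Euler's identity therefore gives $|\partial_sK(1,s)|\le Cs^{-1/2-H}(1-s)^{H-3/2}$. The linear space $\Omega^\circ=\{\|\omega\|_{H/2}<\infty\}$ has a polar complement, and on it integration by parts yields the version
$$B^H_t(\omega)=-t^{H-1/2}\int_0^1\partial_sK(1,s)\,\omega_{ts}\,ds .$$
This map is linear, and is continuous for the uniform norms on each ball $\{\|\omega\|_{H/2}\le R\}$. We abbreviate $w=B^H(\omega)$, with components $w^1,\dots,w^d$.

Fix $\beta\in(1/2,H)$ so close to $H$ that
$$\varkappa:=\min\{(1-H)(1-\beta)-2\beta(H-\beta),\ 1+\beta-2H\}>0,$$
and put $[w]_I=\|w\|_{\beta,I}+|I|^{1-\beta}$. Integrals against $w$ are Young integrals. For $a+\beta>1$ they satisfy (cf.\ \cite[Chapter 6]{FV})
\begin{equation}\label{young}
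\Big|\int_Iy\,dw\Big|\le C\big(\sup\nolimits_I|y|+|I|^a\|y\|_{a,I}\big)|I|^\beta\|w\|_{\beta,I}.
\end{equation}

Let $\cH\subset\Omega^\circ$ be the Cameron--Martin space, with norm $\|h\|_\cH=\|\dot h\|_{L^2}$. Set $Th(t)=\int_0^tK'(t,s)|\dot h_s|ds$. Then
\begin{equation}\label{CM}
\|Th\|_{L^q(0,1)}\le C\|h\|_\cH,\qquad q:=1/(1-\beta)>2 .
\end{equation}
Indeed, $K'(t,s)\le C(t-s)^{H-3/2}+Ct^{2H-2}s^{1/2-H}$. The first term is a convolution kernel in $L^{1/(3/2-\beta)}(0,1)$, so it maps $L^2$ into $L^q$. The second contributes at most $Ct^{H-1}\|h\|_\cH$, which lies in $L^q$.

Let $E_0$ denote the Wiener expectation. The following two facts are of a standard kind.

\begin{lemma}\label{basic}
{\rm(i)} If $F:\Omega^\circ\to[0,\infty]$ is Borel and convex, then $\hE F(B)\le E_0F(\bar\sigma B)$.

\noindent{\rm(ii)} If $\|h\|_\cH\le1$ and $O$ is Borel, then $\Cp(B+h\in O)\le C\Cp(O)^{1/2}$.
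\end{lemma}

\begin{proof}
Fix $P\in\cP$. For (i), take an independent Brownian motion $\tilde B$ and put $B'=\int(\bar\sigma^2I_d-a)^{1/2}d\tilde B$. By L\'evy's theorem both $(B\pm B')/\bar\sigma$ are Brownian motions, and $B$ is the midpoint of $B+B'$ and $B-B'$.

For (ii), let $\rho$ be the stochastic exponential of $-\int a^{-1}\dot h\cdot dB$ at time $1$. By Girsanov's theorem the law of $B+h$ under $\rho P$ belongs to $\cP$. The Cauchy--Schwarz inequality gives $P(B+h\in O)^2\le\Cp(O)E_P[\rho^{-1}]\le\Cp(O)e^{1/\underline\sigma^2}$.
\end{proof}

Next we give a one-sided law of large numbers which holds under all priors at once.

\begin{lemma}\label{lln}
Let $\delta\in(0,1]$. Let $\chi_1,\chi_2,\dots$ be at most $2/\delta$ Borel seminorms on $\Omega^\circ$, with values in $[0,\infty]$, such that
$$E_0\chi_j^2\le\mu^2,\qquad \delta\sum_j\chi_j(h)^2\le C_*\delta^{2-2H}\|h\|_\cH^2\quad(h\in\cH).$$
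Then, outside a set of capacity at most $4\delta^{-2}\exp(-cR^2\delta^{H-1})$, where $c=c(C_*)>0$, every sum over $l$ consecutive indices satisfies
\begin{equation}\label{LLN}
\delta\sum\chi_j^2\le4\mu^2\delta l+R^2\delta^{1-H}.
\end{equation}
\end{lemma}

\begin{proof}
For one such sum put $F=(\delta\sum\chi_j^2)^{1/2}$. This seminorm satisfies $E_0F\le\mu\sqrt{\delta l}$, and is Lipschitz along $\cH$ with constant $C_*^{1/2}\delta^{1-H}$. Gaussian concentration (cf.\ \cite{Le}) gives $E_0e^{u(F-E_0F)}\le\exp(C_*u^2\delta^{2-2H}/2)$ for $u>0$. Since $e^{uF}$ is convex, Lemma \ref{basic}(i) and Markov's inequality yield
$$\Cp\big(F>\bar\sigma\mu\sqrt{\delta l}+x\big)\le\exp(-cx^2\delta^{2H-2}).$$
Take $2x^2=R^2\delta^{1-H}$, use $\bar\sigma^2\le2$, and add over the at most $4\delta^{-2}$ sums.
\end{proof}

For $k\ge0$ and $\delta=2^{-k/H}$, the {\it cells of mesh} $\delta$ are the intervals $I=[j\delta,(j+1)\delta]\cap[0,1]$. Put $\chi_I=\delta^{\beta-H}\|w\|_{\beta,I}$. Self-similarity and stationarity of increments give $E_0\chi_I^2\le\mu_0^2$, with $\mu_0$ independent of $k$ and $I$. Also $\chi_I(h)\le\delta^{\beta-H}\|Th\|_{L^q(I)}$, so H\"older's inequality and \eqref{CM} give
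$$\delta\sum_I\chi_I(h)^2\le\delta^{1+2\beta-2H}(2/\delta)^{1-2/q}\|Th\|_{L^q}^2\le C\delta^{2-2H}\|h\|_\cH^2.$$
For $R\ge1$, let $\cK_R$ be the set of $\omega$ such that $\|\omega\|_{H/2}\le R$, $\|w\|_\beta\le R$, and \eqref{LLN} holds for the $\chi_I$, with $\mu=\mu_0$, for every $k\ge0$. These constraints are lower semicontinuous on the first ball, so $\cK_R$ is compact. Lemmas \ref{basic}(i) and \ref{lln} show that
\begin{equation}\label{tail}
\Cp(\cK_R^c)=O(R^{-p})\quad\mbox{for every }p<\infty .
\end{equation}

The following estimate is used in both directions of the main result. It is essential that its first constant does not depend on $R$.

\begin{lemma}\label{osc}
Let $\omega\in\cK_R$, let $k\ge0$ be an integer, and let $J\subset[0,1]$ be an interval. Suppose that $|y|\le1$ on $J$, and $\|y\|_{\beta,I}\le2^k[w]_I$ for all intervals $I\subset J$. Then
$$\Big|\int_Jy\,dw\Big|\le2^{k(1/H-1)}\big(C|J|+C_R2^{-\varkappa k}|J|^\beta\big).$$
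\end{lemma}

\begin{proof}
Put $\delta=2^{-k/H}\le2^{-k}$, so that $2^{k(1/H-1)}=\delta^{H-1}$. If $|J|<\delta$, then \eqref{young} bounds the integral by $C_R\delta^{\beta-H}|J|^\beta\le C_R\delta^{H-1+\varkappa}|J|^\beta$.

Otherwise $J$ is covered by at most $3|J|/\delta$ consecutive cells $I$. By \eqref{young}, the integral over $I\cap J$ is at most $C\delta^H(1+\chi_I^2)$. From \eqref{LLN} and $\chi_I\le R\delta^{\beta-H}$ we get
$$\delta\sum\chi_I^2\le C|J|+3R^2\min\{\delta^{1-H},\ |J|\delta^{2\beta-2H}\}\le C|J|+3R^2\delta^\varkappa|J|^\beta,$$
where we used $\min\{u,v\}\le u^{1-\beta}v^\beta$. The claim follows.
\end{proof}

\section{Well-posedness at the critical regularity}

Let $b:\R^m\to\R^m$ be bounded and continuous, and let $g:\R^m\to\R^{m\times d}$ be bounded and Lipschitz. Our state equation is
\begin{equation}\label{sde}
X_t=x+\int_0^tb(X_s)ds+\int_0^tg(X_s)dB^H_s,\qquad t\in[0,1].
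\end{equation}

\begin{definition}
For a driving path $w$ with $\|w\|_\beta<\infty$, a {\it pathwise solution} is a $\beta$-H\"older path satisfying \eqref{sde} with $B^H=w$. An {\it adapted solution} is a continuous $(\cF_t)$-adapted process which is q.s.\ a pathwise solution. A {\it G-solution} is an adapted solution whose components belong to $M^2_G$.
\end{definition}

\begin{remark}\label{std}
We use three standard facts from Young's theory (cf.\ \cite{L,D,FV}). First, pathwise solutions exist from any initial time and state if $b$ is Lipschitz, and also, by Peano's theorem, if $g$ is constant. Second, \eqref{young} shows that every pathwise solution satisfies
\begin{equation}\label{apriori}
\|X\|_\beta\le C(1+\|w\|_\beta)^{1/\beta},\qquad \|X\|_{\beta,I}\le C_R[w]_I\quad\mbox{if }\|w\|_\beta\le R .
\end{equation}
The constants depend on $b$ and $g$ only through bounds for $\sup|b|$ and $\|g\|_{C^1}$. Third, if driving paths converge uniformly with bounded $\beta$-H\"older seminorms, then every uniform limit of corresponding solutions solves the limiting equation.
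\end{remark}

\begin{theorem}[Well-posedness]\label{well}
Let $b\in C^1$ and $g\in C^{1/H}$. Then q.s., for all $x\in\R^m$, equation \eqref{sde} has exactly one pathwise solution. For each $x$ this solution is a G-solution.
\end{theorem}

\begin{proof}
Fix $\omega\in\cK_R$, let $X,Y$ be pathwise solutions from $x$, and put $Z=X-Y$. Constants may depend on $R,b,g$. The Littlewood--Paley decomposition gives $g=\sum_{k\ge0}g_k$ with $\sup|\nabla^jg_k|\le C2^{k(j-1/H)}$ for $j=0,1,2$. Write $g_k^i$ for the $i$th column of $g_k$. For $n\ge1$ we have
$$dZ=(b(X)-b(Y))dt+(d\Gamma)Z+d\rho,$$
where
$$d\Gamma=\sum_{k\le n}\sum_{i=1}^d\Big(\int_0^1\nabla g^i_k(Y+uZ)du\Big)dw^i,\qquad d\rho=\sum_{k>n}(g_k(X)-g_k(Y))dw .$$
By \eqref{apriori}, Lemma \ref{osc} applies to each term after normalization, and gives
$$|\Gamma_t-\Gamma_s|\le C\big(n|t-s|+|t-s|^\beta\big),\qquad|\rho_t-\rho_s|\le C2^{-n}|t-s|^\beta .$$
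Let $a\in(0,1)$, let $J$ be an interval of length at most $a/n$ with left end $s$, and put $V=|J|^\beta\|Z\|_{\beta,J}$. Then \eqref{young}, with $\Gamma$ as the integrator, yields $V\le Ca^\beta(|Z_s|+V+2^{-n})$. Choose $a$, independently of $n$, with $Ca^\beta\le1/2$. We obtain $\sup_J|Z|\le2|Z_s|+2^{-n}$.

For even $n$, iteration over $n/2$ intervals gives $\sup_{[0,a/2]}|Z|\le2^{-n/2}$. Hence $Z=0$ on $[0,a/2]$, and by repetition on $[0,1]$. The same argument works on any $[0,t]$. By \eqref{tail} the first claim follows.

Uniqueness and Remark \ref{std} show that, on the compact set $\cK_R$, $X_t$ is a continuous function of $\omega|_{[0,t]}$ bounded by $CR^{1/\beta}$. Extend it to a continuous function of $\omega|_{[0,t]}$ with the same bound. By \eqref{tail} and \eqref{apriori}, these extensions converge to $X_t$ in the norm of $L_G^2$ as $R\to\infty$. So $X_t\in L^2_G(\Omega_t)$. By \eqref{apriori} the step approximations of $X$ converge to $X$ in $M^2_G$.
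\end{proof}

\section{Ill-posedness below the critical regularity}

In this section $m=d$, and we treat two cases together. Let $e_1,\dots,e_d$ be the standard basis.

\vskip6pt
\noindent{\bf Case I} (diffusion coefficient, $d\ge2$). We take $b=0$ and $g(x)=I_d+f(x_1)e_1e_2^\top$, and set
$$A_t=w^2_t,\qquad \mathsf E=e_1e_2^\top+e_2e_1^\top,\qquad\nu=1/H-\theta.$$
\noindent{\bf Case II} (drift, $d\ge1$). We take $b(x)=f(x_1)e_1$ and $g=I_d$, and set
$$A_t=t,\qquad\mathsf E=e_1e_1^\top,\qquad\nu=1-\theta .$$
Here $0<\theta\le\min\{\varkappa,1-H\}/2$ is given, so that $\theta<1/4$, and
\begin{equation}\label{f}
f(u)=\eta\sum_{k\ge1}\xi_k^{-\nu}\sin(\xi_ku),\qquad\xi_k=M^k,
\end{equation}
where $M$ is a large power of $2$ and $\eta\in(0,1)$ is small. This Weierstrass function satisfies $\|f\|_{C^\nu}\le C\eta$, and $\nu>1$ in Case I. In both cases $I_d+\varepsilon\mathsf E\in\Sigma$. The coordinates of a solution other than the first are $x_i+w^i$, so \eqref{sde} reduces to
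\begin{equation}\label{scalar}
dU=dw^1+f(U)dA .
\end{equation}

\begin{lemma}\label{ext}
For each initial value, the pointwise supremum $U^+$ and infimum $U^-$ of all pathwise solutions of \eqref{scalar} are adapted solutions.
\end{lemma}

\begin{proof}
Fix $w$. By Remark \ref{std} the solutions form a nonempty compact set. With common constants $C$ and $a>1$, they satisfy
$$|U_t-U_s-(w^1_t-w^1_s)-f(U_s)(A_t-A_s)|\le C|t-s|^a.$$
Conversely, Riemann sums show that a path with this property is a solution. Given $s<t$, a solution attaining $U^+_s$ and a solution attaining $U^+_t$ meet in $[s,t]$. Joining them gives one solution attaining both values. Hence $U^+$ satisfies the displayed inequality, and is a solution.

Every solution on $[0,t]$ extends to $[0,1]$, so $U_t^+$ depends only on $w|_{[0,t]}$. It is upper semicontinuous on H\"older balls, hence Borel. The proof for $U^-$ is symmetric.
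\end{proof}

We now show that one well-timed change of covariance biases an oscillatory integral. We work on the unit scale. Let $L\ge4$ be an integer, and let
$$S\ge3L,\qquad r=S-L+1,\qquad W=[S-L/2,S+L/2].$$
Let $B$ be a continuous martingale on $[0,S+L]$, started at $0$, with $d\langle B\rangle_t=a_tdt$ and $a_t\in\Sigma$. Put $w_t=\int_0^tK(t,v)dB_v$. The memory of the noise before time $r$ is measured by
\begin{equation}\label{mem}
p_t=\int_0^rK(t,v)dB_v,\qquad\varpi=\int_W\big(e^{-|t-S|}+L^{-1}\big)|\dot p_t|dt .
\end{equation}
For $t\in W$ we have $t-r\ge L/4$. Splitting the integral at $v=t/2$ gives $\int_0^rK'(t,v)^2dv\le CL^{2H-2}$. Hence
\begin{equation}\label{mu}
(E\varpi^2)^{1/2}\le\mu_L:=CL^{H-1}.
\end{equation}
Let $u_1\in[1/2,1]$, $u_M\in[-M,M]$ and the phases $\vartheta_1,\vartheta_M$ be $\cF_r$-measurable. Put
$$\varphi(x)=\sum_{\xi\in\{1,M\}}u_\xi\cos(\xi x+\vartheta_\xi),\qquad\Phi=\int_W\varphi(w^1_t)dA_t .$$

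\begin{lemma}[One cycle]\label{cycle}
There are positive constants $c_1,C_1,L_0$, depending only on $H,d,\varepsilon$, with the following property. For $L\ge L_0$, $S\ge3L$ and $M\ge2$ there is a Borel function $D$ of $(u_\xi,\vartheta_\xi)_\xi$ and $B|_{[0,S]}$ such that, if
$$a_t=I_d+\varepsilon\mathsf E\,1_{\{D>0\}}1_{[S,S+1]}(t)\quad\mbox{for a.e. }t\in[r,S+L/2],$$
then $E[\Phi|\cF_r]\ge c_1-C_1\varpi$.
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $L,M,S$. For $r\le v<t\le S+L$ we have $1\le t/v\le2$. So $K'(t,v)$ and $K(t,v)$ are comparable to $(t-v)^{H-3/2}$ and $(t-v)^{H-1/2}$, respectively.

First we compute the effect of the switch. For $t\ge S$ write $w_t=m_t+\zeta_t$, where $m_t=\int_0^SK(t,v)dB_v$. Given $\cF_S$, the process $\zeta$ is centered Gaussian on $[S,S+L/2]$, with or without the switch. Put
$$V_t=\int_S^tK(t,v)^2dv,\quad V^*_t=\int_S^{t\wedge(S+1)}K(t,v)^2dv,\quad\rho_t=\int_S^{t\wedge(S+1)}K(t,v)K'(t,v)dv .$$
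In Case II the switch raises the variance of $\zeta^1_t$ from $V_t$ to $V_t+\varepsilon V_t^*$.

In Case I the switch leaves the law of $\zeta^1$ unchanged, and therefore also the conditional mean of $\int\varphi(w^1)dm^2$. Without the switch $\int\varphi(w^1)d\zeta^2$ has conditional mean zero, by independence. With the switch, Gaussian integration by parts gives, for $S\le t<t'$,
$$E[\varphi(w^1_t)(\zeta^2_{t'}-\zeta^2_t)|\cF_S]=\varepsilon E[\varphi'(w^1_t)|\cF_S]\int_S^{t\wedge(S+1)}K(t,v)\big(K(t',v)-K(t,v)\big)dv .$$
Riemann sums converge to the Young integral in conditional mean, since Gaussian H\"older norms have all moments. On the right we use dominated convergence, as $K$ increases in its first variable. So the conditional mean of $\int\varphi(w^1)d\zeta^2$ is $\varepsilon\int E[\varphi'(w_t^1)|\cF_S]\rho_tdt$.

In both cases, therefore, the switch changes $E[\Phi|\cF_S]$ by
$$D:=\sum_\xi u_\xi\int_S^{S+L/2}\kappa_\xi(t)\cos(\xi m^1_t+\vartheta_\xi+\vartheta)dt,$$
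where
$$\begin{array}{lll}
\kappa_\xi(t)=\varepsilon\xi\rho_te^{-\xi^2V_t/2},&\vartheta=\pi/2&\mbox{in Case I},\\[3pt]
\kappa_\xi(t)=e^{-\xi^2V_t/2}\big(1-e^{-\varepsilon\xi^2V_t^*/2}\big),&\vartheta=\pi&\mbox{in Case II}.
\end{array}$$
Since $2H-2\in(-1,0)$, the function $\rho$ is bounded. Hence
\begin{equation}\label{kappa}
0\le\kappa_\xi(t)\le C\xi e^{-c(t-S)^{2H}},\qquad\kappa_1\ge c\ \mbox{ on }[S+1/2,S+1].
\end{equation}
We switch when $D>0$. Thus $E[\Phi|\cF_r]=\Phi^0+E[D^+|\cF_r]$, where $\Phi^0$ is the conditional mean of $\Phi$ when $a=I_d$ after time $r$.

Next we bound $\Phi^0$. When $a=I_d$ after $r$, the process $w-p$ is centered Gaussian given $\cF_r$. Its components are independent and have variance at least $cL^{2H}$ on $W$. In Case I only the part $dp^2$ of $dA$ contributes to the mean, and $\int_W|\dot p|\le L\varpi$. So in both cases
$$|\Phi^0|\le o_L(1+\varpi),\qquad o_L:=CL\sup_{\xi\ge1}\xi^2e^{-c\xi^2L^{2H}},$$
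and $o_L\to0$ as $L\to\infty$.

Finally, let $\psi=\frac12(1+\cos(m^1_S+\vartheta_1+\vartheta))\in[0,1]$, so that $D^+\ge D\psi$. We have $m_t^1=p^1_t+y_t$, where $y_t=\int_r^SK(t,v)dB^1_v$ is centered Gaussian given $\cF_r$. Expand $D\psi$ into cosines. The Gaussian parts of their arguments are $\xi y_t$ and $\xi y_t\pm y_S$. Since $K(t,v)\ge K(S,v)\ge0$, each of these except $y_t-y_S$ has variance at least $c\xi^2L^{2H}$. The corresponding terms have total conditional mean at most $o_L$ in absolute value. The remaining term has conditional mean
$$\frac{u_1}4\int_S^{S+L/2}\kappa_1(t)\,e^{-{\rm Var}(y_t-y_S)/2}\cos(p^1_t-p^1_S)\,dt .$$
Here ${\rm Var}(y_t-y_S)\le(t-S)^{2H}$ and $\cos(p^1_t-p^1_S)\ge1-\int_S^t|\dot p|$. Also $\int_v^{S+L/2}\kappa_1\le Ce^{-(v-S)}$ for $v\ge S$, because $2H>1$. By \eqref{kappa} this term is at least $2c_1-C\varpi$ for some $c_1>0$. It remains to choose $L_0$ with $2o_L\le c_1$ for $L\ge L_0$.
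\end{proof}

We now repeat this cycle on every scale. Put $z_n=M^{-n-1}$.

\begin{proposition}[Separation]\label{sep}
There are $M$ and $R$ such that, for every sufficiently small $\eta>0$, there is $n_0$ with the following property. Let $N\ge n_0$ and $t_0\in[0,1/8]$. Let $X,Y$ be continuous adapted processes which q.s.\ solve \eqref{scalar} on $[t_0,1]$. Suppose that $Z=X-Y$ satisfies $z_N\le Z_{t_0}\le3z_N$ q.s.\ on $\cK_R$. Then there is $P\in\cP$ with
$$P\Big(\cK_R\cap\Big\{\sup_tZ_t\ge M^{-n_0}\Big\}\Big)\ge\frac12 .$$
The same holds, with the same constants, if the series \eqref{f} is restricted to $k\le N+1$.
\end{proposition}

\begin{proof}
The parameters are chosen in the order $L,M,R,\eta,n_0$. Fix an integer $L\ge\max\{4,L_0\}$ with $3C_1\mu_L\le c_1/2$. We require $M\ge2L$ and $M^\theta\ge2$. The constant $C$ may depend on $\theta,L,M,R$, but not on $\eta,n,N$. The constants $C_2,C_3$ below do not depend on $L,M,R$ either. Put
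$$\delta_n=\xi_n^{-1/H},\qquad\lambda_n=\eta\xi_n^\theta,\qquad\mbox{so that}\quad\lambda_n\delta_n\le\lambda_n\delta_n^{1-H}\le\eta .$$
We shall take $n_0\ge1$ with $2L\delta_{n_0}\le1/2$.

{\it Step 1: the prior.} Set $\tau_N=t_0$ and, for $n=N,N-1,\dots,n_0$,
$$\tau_{n-1}=\inf\{t\ge\tau_n:\ Z_t\notin(z_n/2,z_{n-1})\}\wedge\tfrac12 .$$
We call $[\tau_n,\tau_{n-1}]$ stage $n$. While $Z>0$, the chain rule gives
\begin{equation}\label{log}
d\log Z=\sum_kQ_k(X,Y)dA,\qquad Q_k(x,y)=\eta\xi_k^{1-\nu}\sinc\frac{\xi_k(x-y)}2\,\cos\frac{\xi_k(x+y)}2,
\end{equation}
where $\sinc u=(\sin u)/u$. Since $|\sinc u|+|\sinc'u|\le3\min\{1,1/|u|\}$, on the half-plane $x-y\ge z_n/2$ we have
\begin{equation}\label{Q}
|Q_k|+\xi_k^{-1}|\nabla Q_k|\le24\,\eta\xi_k^{1-\nu}\min\{1,M^{n+1-k}\}.
\end{equation}
The series thus converges uniformly there, and in Case I so does its gradient. This justifies termwise integration.

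Fix $n$ and write $\delta=\delta_n$, $\lambda=\lambda_n$. Let
$$s_j=jL\delta,\qquad r_j=s_{j-1}+\delta,\qquad W_j=[s_j-L\delta/2,s_j+L\delta/2].$$
For $j\ge3$, call the cycle $(n,j)$ {\it active} if $\tau_n\le s_{j-1}$ and $r_j<\tau_{n-1}$. This event belongs to $\cF_{r_j}$. For an active cycle introduce the frozen paths
$$X'_t=X_{r_j}+w^1_t-w^1_{r_j},\qquad Y'_t=Y_{r_j}+w^1_t-w^1_{r_j},$$
and define $\Phi_j$ by
\begin{equation}\label{Phi}
\int_{W_j}(Q_n+Q_{n+1})(X',Y')dA=\lambda\delta\,\Phi_j .
\end{equation}
Replace $B_t$ by $\delta^{-1/2}B_{\delta t}$, which replaces $w_t$ by $\xi_nw_{\delta t}$. Then $\Phi_j$ is exactly a variable $\Phi$ of Lemma \ref{cycle}, with $S=jL$ and
$$u_1=\sinc(\xi_nZ_{r_j}/2)\in[1/2,1],\qquad u_M=M^{1-\nu}\sinc(\xi_{n+1}Z_{r_j}/2).$$
Indeed, $0<\xi_nZ_{r_j}<1$, and $\lambda\delta$ equals $\eta\xi_n^{1-\nu}\delta^H$ in Case I and $\eta\xi_n^{1-\nu}\delta$ in Case II. Let $D_j$ and $\varpi_j$ be the corresponding variables $D$ and $\varpi$.

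Let the covariance be $I_d+\varepsilon\mathsf E$ on $[s_j,s_j+\delta]$ whenever $(n,j)$ is active and $D_j>0$, and let it be $I_d$ at all other times. There are finitely many deterministic decision times, and each decision is q.s.\ a Borel function of the past. Concatenating Gaussian laws thus defines $P\in\cP$.

An active cycle of stage $n$ occupies $[r_j,s_j+L\delta/2]$. This interval ends before $\tau_{n-1}+2L\delta_n\le\tau_{n-1}+\delta_{n-1}$, whereas active cycles of later stages begin no earlier than $\tau_{n-1}+\delta_{n-1}$. Within stage $n$, the preceding switch ends by $r_j$, and the next begins no earlier than $s_{j+1}$. So Lemma \ref{cycle} applies, and on active cycles
\begin{equation}\label{gain}
E_P[\Phi_j|\cF_{r_j}]\ge c_1-C_1\varpi_j .
\end{equation}

{\it Step 2: the good event.} For $j\ge3$ with $s_{j+1}\le1$, integration by parts in \eqref{mem} defines $\varpi_j$ as a seminorm on $\Omega^\circ$. By scaling and the Cauchy--Schwarz inequality, $\varpi_j(h)\le2\delta^{1/2-H}\|Th\|_{L^2(W_j)}$. Hence \eqref{CM} and \eqref{mu} allow us to apply Lemma \ref{lln} with $\mu=\mu_L$. Choose $R$ so large that, outside a set of capacity at most $1/4$, we have $\omega\in\cK_R$, and \eqref{LLN} holds for the $\varpi_j$ for every $n\ge1$. Since $2\varpi_j\le\mu_L+\varpi_j^2/\mu_L$, any $l$ consecutive cycles then satisfy
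\begin{equation}\label{memsum}
\delta\sum\varpi_j\le3\mu_L\delta l+C\delta^{1-H}.
\end{equation}

Let $\Delta_j=\Phi_j-E_P[\Phi_j|\cF_{r_j}]$ on active cycles, and $\Delta_j=0$ otherwise. It is $\cF_{r_{j+2}}$-measurable, so the even and the odd terms form two martingale difference sequences. Put
$$\hat\chi_j=1+\delta^{\beta-H}\|w\|_{\beta,[s_{j-1},s_{j+1}]}.$$
By \eqref{young}, $|\Phi_j|\le C\hat\chi_j^2$. Hence $E_P\Delta_j^2\le C$ by Lemma \ref{basic}(i). Doob's inequality gives
\begin{equation}\label{doob}
P\Big(\lambda\delta\max_l\Big|\sum_{j\le l}\Delta_j\Big|>\frac14\Big)\le C\lambda^2\delta\le C\eta^2\delta_n^{1/2}.
\end{equation}
For small $\eta$ these bounds add up over $n$ to at most $1/4$. From now on we work on the event, of probability at least $1/2$, on which $\omega\in\cK_R$, \eqref{memsum} holds, and none of the events in \eqref{doob} occurs.

{\it Step 3: growth during one stage.} By \eqref{young} and \eqref{apriori}, for $I\subset[t_0,1]$,
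\begin{equation}\label{small}
\|X-w^1\|_{\beta,I}+\|Y-w^1\|_{\beta,I}\le C\eta[w]_I .
\end{equation}
For small $\eta$, therefore, $\|X\|_{\beta,I}$ and $\|Y\|_{\beta,I}$ are at most $2[w]_I$.

Suppose that $z_n\le Z_{\tau_n}<z_{n-1}$, and let $J=[\tau_n,t]$ with $t\le\tau_{n-1}$. For every interval $I\subset J$, \eqref{Q} gives
\begin{equation}\label{mode}
\Big|\int_IQ_k(X,Y)dA\Big|\le\eta\xi_k^\theta\min\{1,M^{n+1-k}\}\big(C_2|I|+C\xi_k^{-\varkappa}\big).
\end{equation}
This follows from Lemma \ref{osc} in Case I, and is immediate in Case II. Since $\theta<\varkappa$ and $2\theta-1\le-\theta$, summing geometric series yields
\begin{equation}\label{off}
\sum_{k\ne n,n+1}\Big|\int_JQ_k(X,Y)dA\Big|\le C_3M^{-\theta}\lambda|J|+C\eta .
\end{equation}
We choose $M$ with $C_3M^{-\theta}\le c_1/(8L)$. This choice does not involve $R$ or $\eta$.

It remains to treat $Q=Q_n+Q_{n+1}$. Consider the windows $W_j\subset J$ with $j\ge3$ and $s_{j-1}\ge\tau_n$. They belong to the first $l$ active cycles of the stage, where $0\le|J|-lL\delta\le4L\delta$. By \eqref{mode}, the uncovered ends of $J$ contribute at most $C\eta$ in absolute value.

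On such a window let $y=(Q(X,Y)-Q(X',Y'))/(\eta\xi_n^{1-\nu})$. From \eqref{Q} and \eqref{small} we get $\sup|y|\le C\eta\hat\chi_j$ and $\delta^\beta\|y\|_{\beta,W_j}\le C\hat\chi_j$. Interpolation gives $\delta^{1/2}\|y\|_{1/2,W_j}\le C\eta'\hat\chi_j$, where $\eta'=\eta^{1-1/(2\beta)}$. By \eqref{young} with $a=1/2$, and by \eqref{Phi},
$$\Big|\int_{W_j}Q(X,Y)dA-\lambda\delta\,\Phi_j\Big|\le C\eta'\lambda\delta\,\hat\chi_j^2 .$$
Now $\hat\chi_j\le1+\sum\chi_I$, the sum being over the $2L$ cells of mesh $\delta$ in $[s_{j-1},s_{j+1}]$. Since $\omega\in\cK_R$, these errors add up to at most $C\eta'\lambda|J|+C\eta$.

On the other hand, \eqref{gain}, Step 2 and the choice of $L$ give
$$\lambda\delta\sum\Phi_j\ge\frac{c_1}2\lambda\delta l-C\eta-\frac14\ge\frac{c_1}{2L}\lambda|J|-C\eta-\frac14 .$$
Insert these estimates and \eqref{off} into \eqref{log}. For all sufficiently small $\eta$ we obtain
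\begin{equation}\label{growth}
\log\frac{Z_t}{Z_{\tau_n}}\ge\frac{c_1}{4L}\lambda_n(t-\tau_n)-\frac12,\qquad\tau_n\le t\le\tau_{n-1}.
\end{equation}

{\it Step 4: crossing all the scales.} As $e^{-1/2}>1/2$, \eqref{growth} shows that $Z$ does not reach $z_n/2$ during stage $n$. The left side of \eqref{growth} is at most $\log M$, so
$$\tau_{n-1}-\tau_n\le\frac{4L(1+\log M)}{c_1\eta M^{\theta n}} .$$
Choose $n_0$ so that these bounds add up over $n\ge n_0$ to at most $1/8$. At time $\tau_N$ we have $z_N\le Z\le3z_N<z_{N-1}$. By downward induction, every stage $n$ ends by time $1/4$, with $Z_{\tau_{n-1}}=z_{n-1}$. In particular $Z$ reaches $z_{n_0-1}=M^{-n_0}$.

The terms with $k>N+1$ enter only through upper bounds. So deleting them does not affect the proof.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[Ill-posedness]\label{ill}
Let $H\in(1/2,1)$, $0<\underline\sigma<\bar\sigma$ and $m=d$. There are coefficients of each of the following two kinds:

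\noindent{\rm(I)} for $d\ge2$ and any $\gamma\in[1,1/H)$: $b=0$, and $\|g-I_d\|_{C^\gamma}$ is arbitrarily small;

\noindent{\rm(II)} for $d\ge1$ and any $\alpha\in(0,1)$: $g=I_d$, and $\|b\|_{C^\alpha}$ is arbitrarily small;

\noindent such that, for every $x\in\R^d$, both of the following hold:

\noindent{\rm(a)} there are two adapted solutions $X^+,X^-$ of \eqref{sde} and $P\in\cP$ with $P(X^+\ne X^-)\ge1/2$;

\noindent{\rm(b)} equation \eqref{sde} has no G-solution.
\end{theorem}

\begin{proof}
Take $\theta$ so small that $\nu\ge\gamma$ in Case I, or $\nu\ge\alpha$ in Case II. Take $M,R,\eta,n_0$ from Proposition \ref{sep}, with $\eta$ as small as required, and put $c_*=M^{-n_0}$.

First we create a small separation by shifting the noise. Let $\phi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. Put
$$t_N=z_N^{2/(1+H)},\qquad k_N(t)=2z_N\phi(t/t_N)e_1 .$$
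The map $\dot h\mapsto B^H(h)$ is an isomorphism from $L^2(0,1)$ onto $I^{H+1/2}(L^2(0,1))$, where $I^a$ is the Riemann--Liouville integral \cite{DU}. We have $\phi=I^{H+1/2}\tilde\phi$ with $\tilde\phi=I^{3/2-H}\phi''$. Since $\int\phi''=0$, the function $\tilde\phi$ is $O(t^{-1/2-H})$ at infinity, and so lies in $L^2(0,\infty)$. By scaling, $k_N=B^H(h_N)$ with
$$\|h_N\|_\cH+\|k_N\|_\beta\le Cz_Nt_N^{-H}=:\epsilon_N\downarrow0 .$$

Let $U$ be any adapted solution of \eqref{scalar} from $x_1$. Put $X(\omega)=U(\omega+h_N)$ and $Y=U$. For large $N$, Lemma \ref{basic}(ii) shows that $X$ is adapted and q.s.\ solves the equation driven by $w+k_N$. In particular it solves \eqref{scalar} on $[t_N,1]$. On $\cK_R$, q.s.,
$$|X_{t_N}-Y_{t_N}-2z_N|=\Big|\int_0^{t_N}(f(X)-f(Y))dA\Big|\le Ct_N=o(z_N).$$
In Case I we used \eqref{young}, $X_0=Y_0$ and $2\beta>1$. Proposition \ref{sep} now gives, for all large $N$, a prior $P_N$ with
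\begin{equation}\label{jump}
P_N\Big(\cK_R\cap\Big\{\sup_t\big(U_t(\cdot+h_N)-U_t\big)\ge c_*\Big\}\Big)\ge\frac12 .
\end{equation}

(a) Let $O_N$ be the set of $\omega\in\cK_R$ with the following property: there is a path $k$ with $k_0=0$ and $\|k\|_\beta\le\epsilon_N$, and there are pathwise solutions from $x_1$, driven by $w+k$ and by $w$, whose uniform distance is at least $c_*$. By Remark \ref{std} and the Arzel\`a--Ascoli theorem, these decreasing sets are closed. For the same reason $U^+\ne U^-$ on their intersection.

Apply \eqref{jump} to $U=U^+$, which is allowed by Lemma \ref{ext}. We get $P_N(O_N)\ge1/2$. If $P\in\cP$ is a weak limit point of $(P_N)$, the portmanteau theorem gives $P(O_N)\ge1/2$ for every $N$. Hence $P(U^+\ne U^-)\ge1/2$.

(b) Suppose that $U$ is the first component of a G-solution. For an interval $I$, the variable $\zeta=\int_IU_tdt$ belongs to $L_G^2(\Omega_1)$. Let $\zeta'$ be a bounded Lipschitz cylinder function and let $a>0$. Since $\zeta'(\cdot+h_N)\to\zeta'$ uniformly, Lemma \ref{basic}(ii) gives
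$$\limsup_N\Cp\big(|\zeta(\cdot+h_N)-\zeta|>3a\big)\le C\Cp(|\zeta-\zeta'|>a)^{1/2}.$$
The right side can be made arbitrarily small. So $\zeta(\cdot+h_N)-\zeta\to0$ in capacity.

By \eqref{apriori}, the paths $U(\cdot+h_N)-U$ are uniformly H\"older q.s.\ on $\cK_R$. Hence there is an integer $l$, independent of $N$, such that on the event in \eqref{jump} their integral over one of the intervals $[i/l,(i+1)/l]$ is at least $c_*/(2l)$. The capacity of that event therefore tends to zero, which contradicts \eqref{jump}.
\end{proof}

Theorems \ref{well} and \ref{ill} together give the characterization.

\begin{corollary}[Sharp thresholds]\label{char}
Let $H\in(1/2,1)$, $d\ge2$, $0<\underline\sigma<\bar\sigma$, $\alpha\in(0,1]$ and $\gamma\in[1,2]$. The following are equivalent:

\noindent{\rm(i)} for all $m$, $x$, $b\in C^\alpha$ and $g\in C^\gamma$, equation \eqref{sde} has a G-solution;

\noindent{\rm(ii)} for all such data, any two adapted solutions coincide q.s.;

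\noindent{\rm(iii)} $\alpha=1$ and $\gamma\ge1/H$.
\end{corollary}

The obstruction is also visible for smooth coefficients, as a loss of stability.

\begin{corollary}\label{stab}
Let $H\in(1/2,1)$, $d\ge2$, $0<\underline\sigma<\bar\sigma$ and $\gamma\in[1,1/H)$. There are smooth coefficients $g_N$, bounded in $C^\gamma$ and elliptic uniformly in $N$, and points $x_N\to0$, such that the G-solutions of $dX=g_N(X)dB^H$ from $x_N$ and from $0$ satisfy
$$\inf_N\hE\Big[\sup_t\big|X^{N,x_N}_t-X^{N,0}_t\big|\Big]>0 .$$
\end{corollary}

\begin{proof}
In Case I with $\nu\ge\gamma$, restrict \eqref{f} to $k\le N+1$, where $N\ge n_0$, and take $x_N=z_Ne_1$. The G-solutions exist by Theorem \ref{well}. Apply Proposition \ref{sep} with $t_0=0$.
\end{proof}

\begin{remark}
The coefficients in Theorem \ref{ill}(I), regarded as independent of the control, satisfy Assumption 3.1 of \cite{FF}. Admissibility there requires a unique solution of the state equation. So, with $B$ replaced by $B^H$, this system has no admissible control. Corollary \ref{stab} shows in addition that the stability estimate of \cite[Lemma 3.4]{FF}, which underlies the principle of optimality there, has no fractional analogue with a constant depending only on the Lipschitz bounds.
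\end{remark}

\section{Conclusion}

Firstly, for $H\in(1/2,1)$, $d\ge2$ and the covariance set $\Sigma$, we have found the classes of bounded H\"older coefficients in which every equation driven by fractional G-Brownian motion is well posed. The drift has to be Lipschitz, and the diffusion coefficient has to be of class $C^{1/H}$. The thresholds do not depend on the size of the ambiguity, provided that it is not zero.

Secondly, we compare this with the two earlier theories. Elliptic Lipschitz coefficients are sufficient for It\^o equations under ambiguity \cite{P}, and for long-memory equations without ambiguity \cite{MM}. They are not sufficient when ambiguity and long memory act together. A control theory for such systems that works with solutions on the given G-expectation space therefore needs stronger assumptions on the state equation.

Finally, our construction for the diffusion coefficient uses an ambiguous correlation between two components of the noise. We have not determined its threshold for $d=1$, or for covariance sets in which the correlations are known. The range $H<1/2$, where Young's integral is no longer available, is also left open.

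\end{document}
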